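# Testing in High-Dimensional Exponential Families: Saddlepoints and the Modified Likelihood Root

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified likelihood root $r^*$ is a standard way to correct a test for nuisance parameters. Outside stratified models, its theory stops at $d\approx\sqrt n$ parameters, which is where the correction becomes necessary. We show that in general exponential families with bounded analytic standardized cumulant, $r^*$ is asymptotically standard normal when $d=o(n^{3/4})$, and that this threshold is sharp. In smooth families its conditional law is within $O(d^2/n^{3/2})$ of the normal, and the saddlepoint approximation is controlled up to $d$ proportional to $n$. We also prove normality for $d=o(n^{3/4})$ in logistic regression.

## 1 Introduction

Suppose we test one coordinate of a $d$-dimensional exponential family from $n$ observations. The signed square root $r$ of the likelihood ratio statistic is approximately standard normal, but fitting the other coordinates can shift it by order $d/\sqrt n$. Barndorff-Nielsen's statistic $r^*$ [3], which rests on the saddlepoint approximation [5], corrects this shift. For fixed $d$ and continuous data it is normal to order $n^{-3/2}$. Much of its practical appeal lies in problems with many nuisance parameters [12], so one wants to know how large $d$ may be.

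For models made of independent strata, each with its own nuisance parameter, Sartori [14] found that modified likelihood statistics remain valid when $d=o(n^{3/4})$. Less is known without this structure. Tang and Reid [19] determined the size of the correction $r^*-r$ when $d=O(n^a)$ with $a<1/2$. For the saddlepoint approximation they obtained relative error $O(d^3/n)$ [20], which Katsevich [8] improved to $O(d^2/n)$ when this quantity is small. To our knowledge, it has remained open whether $r^*$ is valid in general exponential families once $d\gg\sqrt n$, and how its $n^{-3/2}$ error depends on $d$.

The obstacle is that for $d\gg\sqrt n$ the saddlepoint approximation can be wrong by a factor exponential in $d^2/n$. This factor is an oscillatory integral, and taking absolute values gives no lower bound on it. We show that its logarithm is analytic on a large complex ball. It therefore varies slowly, and nearly cancels when we condition on the nuisance statistic.

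**Contributions and Related Work.** We start from an idea of Kakade, Shamir, Sridharan and Tewari [7], who used it to bound the risk of $L_1$-regularized estimators. A factorial bound on the standardized cumulants, imposed at the true parameter alone and one direction at a time, makes the log-partition function nearly quadratic on a ball whose radius does not involve $d$. We apply this at complex parameters, with three consequences.

First, we expand the logarithm of the saddlepoint error to every order, with remainder $O(d^{k+1}/n^k)$, for $d$ up to a small multiple of $n$.

Second, we prove that $r^*$ is normal to order $d^2/n^{3/2}$ in smooth families, conditionally and with relative error in the tails. Without smoothness, $d=o(n^{3/4})$ still suffices for asymptotic normality. An explicit family shows that this condition cannot be weakened.

Third, we treat logistic regression, where the cumulant bound is poor in some directions. As in the sparse analysis of [7], we show that the estimators lie in a cone of good directions.

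Our regime is that of Portnoy [13], and cumulant conditions of this kind go back to Statulevičius [17] and Zaitsev [21]. For real Laplace integrals, logarithmic expansions were proposed in [15] and proved in [9]. Our non-vanishing lemma is a quantitative form of the usual justification of complex Langevin dynamics [11, 1]. Other approaches to complex integrals in high dimension appear in [16, 6], and passing from zero-freeness to a Taylor expansion of the logarithm is a method of Barvinok [4].

Other statistics have their own thresholds. The jackknife is analyzed up to about $d=n^{2/3}$ in [10], and estimators built by iterated bias reduction can go further [22]. For logistic regression with Gaussian design and $d$ proportional to $n$, see [18].

## 2 The Setting

Let $T\in\mathbb R^d$ be the sufficient statistic of the whole sample, with log-likelihood $\ell(\theta)=\theta\cdot T-A(\theta)$ and information $J=\nabla^2A$. The true parameter $\theta^\star$ is interior to the natural parameter space, and $J(\theta^\star)$ is nonsingular. Write $\theta=(\psi,\lambda)$ with $\psi$ scalar. Let $\hat\theta$ maximize $\ell$, and let $\tilde\theta$ maximize it subject to $\psi=\psi^\star$. Define

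$$r=\operatorname{sign}(\hat\psi-\psi^\star)\sqrt{2(\ell(\hat\theta)-\ell(\tilde\theta))},\qquad q=(\hat\psi-\psi^\star)\Big(\frac{\det J(\hat\theta)}{\det J_{\lambda\lambda}(\tilde\theta)}\Big)^{1/2},\qquad r^*=r+\frac1r\log\frac qr .$$

At $r=0$ we define $r^*$ by continuity. Where a maximizer does not exist, its value is arbitrary.

Factor $J(\theta^\star)^{-1}=MM^\top$ with $M$ lower triangular and of positive diagonal. The substitution $\theta=\theta^\star+Mh$ changes neither $r$ nor $q$, so we work with

$$X=M^\top(T-\mathbb ET),\qquad \varphi(h)=\log\mathbb Ee^{h\cdot X},\qquad J=\nabla^2\varphi,\qquad J(0)=\mathrm{Id}.$$

The vector $X'=(X_2,\dots,X_d)$ is an invertible affine function of the nuisance statistic. When $X=x$, denote the two maximizers by $\hat h(x)$ and $\tilde h(x)$, and put $I(x)=\hat h\cdot x-\varphi(\hat h)$. The saddlepoint approximation to the density of $X$ is

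$$\hat f(x)=(2\pi)^{-d/2}\det J(\hat h)^{-1/2}e^{-I(x)} .$$

On $\mathbb C^d$, the product $z\cdot z'$ is bilinear and $|z|$ is the Euclidean norm. We write $\gamma$ for the standard Gaussian measure and its density, and $N$ for a standard normal variable. The constants $c,C>0$ are absolute unless a subscript indicates otherwise, and may change between occurrences. Proofs are deferred to the appendix.

## 3 The Saddlepoint Approximation Beyond $d=\sqrt n$

### 3.1 Analytic Standardized Cumulants and Smoothness

Let $\mathrm{cum}_k$ denote the $k$-th cumulant under $\theta^\star$.

**Definition 3.1** ([7]). $T$ has *analytic standardized cumulant* $\tau>0$ if, for all $v\in\mathbb R^d$ and $k\ge3$,
$$|\mathrm{cum}_k(v\cdot T)|\le\tfrac12\,k!\,\tau^{k-2}\,\mathrm{cum}_2(v\cdot T)^{k/2}.$$

Every exponential family has a finite $\tau$ at each interior point [7]. Statements about densities also need a Cramér-type condition, and ours again involves one direction at a time.

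**Definition 3.2.** $T$ is *$\tau$-smooth* if, for all $|h|\le1/(200\tau)$ and $v\in\mathbb R^d$,
$$|\mathbb E_he^{iv\cdot X}|\le\big(1+\tau^2\operatorname{Var}_h(v\cdot X)\big)^{-1/(2\tau^2)} .$$

Both conditions weaken as $\tau$ grows. If one observation satisfies either with constant $\alpha$, then the sum of $n$ independent copies satisfies it with $\tau=\alpha/\sqrt n$.

### 3.2 Examples

Suppose that under every parameter each $v\cdot T$ is distributed as $\sum_i\mu_iG_i$, with real $\mu_i$ and independent gamma variables $G_i$ of shape $a$. Its cumulants are $a(k-1)!\sum\mu_i^k$, and its characteristic function at $1$ has modulus $\prod(1+\mu_i^2)^{-a/2}$. Both definitions then hold with $\alpha=a^{-1/2}$. This covers the first two examples.

**Gaussian graphs.** Centered Gaussian graphical models have $a=1/2$. So $\alpha=\sqrt2$ for every graph and precision matrix, matching the cumulant bound in [7].

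**A variance mixture.** Let one observation be $(W,\sqrt W Z)$, with $W\sim\mathrm{Exp}(1)$ and $Z\sim N(0,\mathrm{Id}_{d-1})$ independent. The family it generates has
$$A(\psi,\lambda)=-\log(1-\psi-|\lambda|^2/2).\tag{1}$$
On any line through the parameter space, the argument of the logarithm has only real roots. Hence $a=\alpha=1$.

**Log-concave families.** A standardized log-concave variable has uniformly exponential tails, and its characteristic function at $s$ is bounded by both $2/|s|$ and $e^{-c\min(s^2,1)}$. So if one observation has a log-concave density, $\alpha$ is an absolute constant.

### 3.3 The Error Factor

With $J=J(\hat h(x))$, let
$$\Phi_x(z)=\varphi(\hat h+iJ^{-1/2}z)-\varphi(\hat h)-i\,x\cdot J^{-1/2}z+\tfrac12z\cdot z .$$
For $\xi\sim\gamma$, let $b_j(x)$ be the coefficient of $w^{2j}$ in the formal series $\log\mathbb E\exp(w^{-2}\Phi_x(w\xi))$. For an i.i.d. sample, this is the term of order $n^{-j}$ in the logarithm of the classical saddlepoint series.

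**Theorem 3.3** (Saddlepoint Error). *Suppose $T$ has analytic standardized cumulant $\tau$, is $\tau$-smooth, and $\tau^2d\le c$. Then $X$ has a continuous density $f$, and the following hold for real $|x|<c/\tau$.*

*(a) We have $|\log(f/\hat f)-E|\le C\tau^4$, where $E$ extends holomorphically to the complex ball $|x|<c/\tau$ and satisfies $|E|\le C\tau^2d^2$ there.*

*(b) For each $k\ge1$, if $\tau^2d\le c_k$, then*
$$\Big|\log\frac{f(x)}{\hat f(x)}-\sum_{j=1}^{k-1}b_j(x)\Big|\le C_k\tau^{2k}d^{k+1}.$$

For $\tau=\alpha/\sqrt n$, the precondition is a burn-in of $C\alpha^2d$ observations. Although $E$ may be large, Cauchy's estimate gives $|\nabla E|\le C\tau^3d^2$ on the ball of half the radius. This gradient is what matters for testing.

The main step is the following lemma. It allows $\Phi$ to be of order $d$, so the phase of the integrand may wind many times.

**Lemma 3.4** (Non-Vanishing). *There are absolute constants $c_0,C_0$ with the following property. If $\rho^2\ge C_0d$ and $\Phi$ is holomorphic on $\{z\in\mathbb C^d:|z|<10\rho\}$ with $|\Phi|\le c_0\rho^2$, then*
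$$\int_{\xi\in\mathbb R^d,\ |\xi|\le\rho}e^{\Phi}\,d\gamma\ne0 .$$

## 4 The Modified Likelihood Root

### 4.1 Smooth Families

**Theorem 4.1** (Third-Order Accuracy). *Suppose $T$ has analytic standardized cumulant $\tau$, is $\tau$-smooth, and $\tau^3d^2\le c$. For every $|x'|\le c/\tau$,*
$$d_{\rm TV}\big(\mathrm{Law}(r^*\mid X'=x'),\,N(0,1)\big)\le C\tau^3d^2,$$
*and for $0\le u\le c/\tau$,*
$$\Big|\log\frac{\mathbb P(\pm r^*>u\mid X'=x')}{\mathbb P(N>u)}\Big|\le C\tau^3d^2(1+u).$$
*The total variation bound also holds unconditionally.*

For an i.i.d. sample the error is $C\alpha^3d^2/n^{3/2}$, with no logarithmic factor. For fixed $d$ this is the classical rate.

### 4.2 Arbitrary Families and the Threshold

For discrete data the conditional law may be degenerate, so we bound the unconditional one.

**Theorem 4.2** (Normality Without Smoothness). *If $T$ has analytic standardized cumulant $\tau\le1/2$, then*
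$$\sup_u|\mathbb P(r^*\le u)-\mathbb P(N\le u)|\le C\big(\tau^3d^2+\tau\sqrt d\,\log(1/\tau)\big).$$

**Proposition 4.3** (Sharpness). *Take $n$ observations from the family (1) at $\theta^\star=0$, with $2\le d=o(n)$. There are variables $N_n\Rightarrow N(0,1)$ such that*
$$r=N_n-(1+o(1))\frac d{2\sqrt n}+o_P(1),\qquad r^*=N_n-(1+o(1))\frac{d^2}{24\,n^{3/2}}+o_P(1).$$

Together these give the threshold.

**Corollary 4.4.** *Fix $\alpha\ge1$ and let $d=o(n)$. Then $r^*\Rightarrow N(0,1)$ uniformly over i.i.d. samples from all $d$-dimensional exponential families with analytic standardized cumulant $\alpha$ if and only if $d=o(n^{3/4})$.*

### 4.3 Logistic Regression

In a regression, a direction aligned with a single covariate vector can force $\tau$ to be of order $\sqrt{d/n}$. Stratified models behave similarly, so the results above complement those of [14] and do not contain them. With a random design, however, the estimators avoid these directions.

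**Theorem 4.5** (Logistic Regression). *Fix $K$. Let $(x_i,y_i)_{i\le n}$ be i.i.d. from a logistic regression with $|\theta^\star|\le K$. Suppose $\mathbb Ex_ix_i^\top=\mathrm{Id}$ and $\mathbb E\exp((u\cdot x_i)^2/K^2)\le2$ for all unit vectors $u$. Compute $r^*$ from the likelihood given the covariates. If $d=o(n^{3/4})$, then $r^*\Rightarrow N(0,1)$.*

The covariates need not be Gaussian or have independent coordinates, and $\psi^\star$ need not be zero. We do not claim a matching lower bound for this model.

## 5 Appendix

Throughout, $R=1/(200\tau)$ and $L=\log(1/\tau)$.

### 5.1 Proofs for Section 3

We begin with a complex form of the almost strong convexity of [7].

**Lemma 5.1.** *Under Definition 3.1, $\varphi$ is holomorphic on $|z|<1/(8\tau)$, and for complex $u_1,u_2,u_3$,*
$$|D^3\varphi(z)[u_1,u_2,u_3]|\le20\tau|u_1||u_2||u_3|.\tag{2}$$

*Proof.* A real symmetric multilinear form on Euclidean space attains its norm on the diagonal [2]. So the $k$-th cumulant form of $X$ has norm at most $\frac12k!\tau^{k-2}$. Splitting its arguments into real and imaginary parts costs a factor $2^{k/2}$. The cumulant series therefore converges on the stated ball, and its third derivative has norm at most
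$$\sqrt2\,\tau\sum_{k\ge3}k(k-1)(k-2)(\sqrt2\tau|z|)^{k-3}=\frac{6\sqrt2\,\tau}{(1-\sqrt2\tau|z|)^4}\le20\tau.\qquad\square$$

In particular, $\|J(z)-\mathrm{Id}\|\le20\tau|z|\le1/10$ for $|z|\le R$. For complex $|x|<R/4$, the map $h\mapsto x+h-\nabla\varphi(h)$ is a contraction of this ball. Its fixed point $\hat h(x)$ is holomorphic in $x$ and satisfies $|\hat h|\le2|x|$. For real $x$ it is real, and is the maximizer by concavity. The same holds for $\tilde h$, which depends only on $x'$. Taylor's theorem gives
$$|\Phi_x(z)|\le4\tau|z|^3\qquad(|x|<R/4,\ |z|\le R).\tag{3}$$
Also $\varphi(h)\le|h|^2$ for real $|h|\le R$. Chernoff's bound and a $1/2$-net of the sphere then give
$$\mathbb P(|X_1|>u)\le2e^{-u^2/4},\qquad\mathbb P(|X|>u)\le5^de^{-u^2/16}\qquad(0\le u\le R).\tag{4}$$

*Proof (of Lemma 3.4).* Take $C_0\ge8$, so that $\gamma(|\xi|>\rho)\le2^{d/2}e^{-\rho^2/4}\le e^{-\rho^2/8}$. Choose smooth $[0,1]$-valued cutoffs with gradients at most $C/\rho$:

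- $\chi$ on $\mathbb R^d$, equal to $1$ for $|x|\le\rho$ and to $0$ for $|x|\ge2\rho$;
- $\omega$ on $\mathbb C^d$, equal to $1$ for $|z|\le4\rho$ and to $0$ for $|z|\ge8\rho$.

For $\beta\in[0,1]$ put $\nu=e^{\beta\Phi}\gamma$ and $G(\beta)=\int\chi\nu$. We shall prove
$$|G'(\beta)|\le c_0\rho^2|G(\beta)|+C\rho^2e^{(c_0-1/8)\rho^2}.\tag{5}$$

Let $g=\omega\Phi$ and $b=\beta\omega\nabla\Phi$, where $\nabla\Phi$ is the holomorphic gradient. By Cauchy's estimates, for small $c_0$ we have $|b|\le\rho/4$, $b$ is $\frac12$-Lipschitz, and $g$ is $\rho$-Lipschitz. Let $B$ be Brownian motion in $\mathbb R^d\subset\mathbb C^d$, and solve
$$dZ_s=(b(Z_s)-Z_s)\,ds+\sqrt2\,dB_s,\qquad Z_0=z=x+iy.$$
Two solutions driven by the same $B$ contract at rate $e^{-s/2}$. Hence $g(Z_s)$ and $u(s,z)=\mathbb Eg(Z_s)$ are $\rho e^{-s/2}$-Lipschitz in $z$.

We first show that $u$ is nearly holomorphic. Let $U$ be the solution with $b=0$ and $z=0$, a real Ornstein–Uhlenbeck process. Its generator maps $e^{|x|^2/4}$ to $(d/2-|x|^2/4)e^{|x|^2/4}\le e^d$. By optional stopping,
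$$\mathbb P\Big(\sup_{t\le s}|U_t|>\rho\Big)\le(1+se^d)e^{-\rho^2/4}\le(1+s)e^{-\rho^2/8}.$$
Outside this event, every path started in $|z|<5\rho/2$ satisfies $|Z_t|\le|z|+\rho/4+|U_t|<4\rho$ for $t\le s$. There $b$ and $g$ are holomorphic. The variational equation is then complex linear, and so is the differential of $z\mapsto g(Z_s)$. Thus, for $|z|\le2\rho$,
$$|\nabla_yu-i\nabla_xu|\le C\rho(1+s)e^{-s/2}e^{-\rho^2/8}.$$

The drift and $g$ are smooth with bounded derivatives, so $u$ solves the backward Kolmogorov equation. At real points this reads
$$\partial_su=\Delta_xu+(b-x)\cdot\nabla_xu+\operatorname{Im}b\cdot(\nabla_yu-i\nabla_xu).$$
On the support of $\chi$ we have $\nabla\nu=(b-x)\nu$. Integrating by parts,
$$\frac d{ds}\int u\chi\nu=-\int(\nabla\chi\cdot\nabla_xu)\,\nu+\int\operatorname{Im}b\cdot(\nabla_yu-i\nabla_xu)\,\chi\nu .$$
Since $\nabla\chi$ vanishes on $|x|\le\rho$, the right side has modulus at most $C\rho^2(1+s)e^{-s/2}e^{(c_0-1/8)\rho^2}$.

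At $s=0$ we have $\int u\chi\nu=G'(\beta)$. As $s\to\infty$, the Lipschitz bound gives $\int u\chi\nu-u(s,0)G(\beta)\to0$, and $|u|\le c_0\rho^2$ throughout. Integrating over $s$ proves (5).

If the integral in the lemma vanished, we would have $|G(1)|\le e^{(c_0-1/8)\rho^2}$. Grönwall's inequality, run backward from $\beta=1$, would then give
$$\tfrac12\le G(0)\le C\rho^2e^{(2c_0-1/8)\rho^2}.$$
This is false when $c_0\le1/32$ and $C_0$ is large. $\square$

*Proof (of Theorem 3.3).* Let $C_0d\le\rho^2\le\tau^{-2}$. For real $|x|<R/4$, let $H_x$ be the characteristic function of $J^{-1/2}(X-x)$ under the parameter $\hat h(x)$. Smoothness gives $|H_x(\xi)|\le(1+\tau^2|\xi|^2)^{-2a}$ with $a=1/(4\tau^2)\ge d+2$. Moreover,
$$\int(1+\tau^2|\xi|^2)^{-a}d\xi=\frac{\pi^{d/2}\,\Gamma(a-d/2)}{\tau^d\,\Gamma(a)}\le C^d,\qquad(1+\tau^2\rho^2)^{-a}\le e^{-\rho^2/8}.$$
So Fourier inversion applies, and
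$$\frac{f(x)}{\hat f(x)}=(2\pi)^{-d/2}\int H_x=\int_{|\xi|\le\rho}e^{\Phi_x}d\gamma+O(C^de^{-\rho^2/8}).\tag{6}$$
The same computation bounds the density of $X$ by $C^d$ under every $|h|\le R$. The rest of this proof uses smoothness only through (6).

*Coefficient bounds.* Let $\xi_\rho$ have law $\gamma$ conditioned on $|\xi|\le\rho$. For complex $|x|<R/4$ and $|w|<c/(\tau\rho)$, (3) shows that $z\mapsto w^{-2}\Phi_x(wz)$ satisfies the hypothesis of Lemma 3.4. Hence
$$F_\rho(x,w)=\log\mathbb E\exp\big(w^{-2}\Phi_x(w\xi_\rho)\big)$$
has a holomorphic branch with $F_\rho(x,0)=0$ and $\operatorname{Re}F_\rho\le c_0\rho^2$. By the symmetry of $\xi_\rho$, it is even in $w$ and real for real arguments. Carathéodory's coefficient inequality gives
$$F_\rho(x,w)=\sum_{j\ge1}b_j^\rho(x)w^{2j},\qquad|b_j^\rho|\le\rho^2(C\tau\rho)^{2j}.\tag{7}$$

By (3) and Cauchy's estimates, the coefficient of $w^j$ in $\exp(w^{-2}\Phi_x(w\xi))$ is a polynomial in $\xi$ bounded by $C_j\tau^j(1+|\xi|)^{3j}$. Removing the conditioning changes its mean by at most $C_j\tau^j\rho^{3j}e^{-\rho^2/8}$. The coefficients of the logarithm are fixed weighted-homogeneous polynomials in these means, so
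$$|b_j^\rho-b_j|\le C_j\tau^{2j}e^{-\rho^2/16}.\tag{8}$$
Taking $\rho^2=C_0d$ in (7) and (8) gives $|b_j|\le C_j\tau^{2j}d^{j+1}$.

*Conclusion.* Now take $\rho^2=C_k(d+L)$ with $C_k$ large, and then $c_k$ small, so that $\tau\rho$ is small. By (7), $|F_\rho(x,1)|\le\rho^2/16$. So (6) gives, for real $x$,
$$\log(f/\hat f)=F_\rho(x,1)+O(\tau^{2k+2}).$$
For complex $x$, (7), (8) and the bound on $b_k$ give
$$\Big|F_\rho(x,1)-\sum_{j<k}b_j\Big|\le C_k\big(\tau^{2k}d^{k+1}+\tau^{2k+2}(d+L)^{k+2}\big)\le C_k\tau^{2k}d^{k+1},$$
because $\tau^2d\le1$ and $\tau^2L^{k+2}\le C_k$. This proves (b). For (a), take $k=1$ and $E=F_\rho(\cdot,1)$. $\square$

### 5.2 Proofs for Section 4

#### 5.2.1 Proof of Theorem 4.1

Write $\delta=r^*-r$. Let $S=x_1-\partial_1\varphi(\tilde h)$ be the score, and put $x^u=x-(1-u)Se_1$. Then $x^0=\nabla\varphi(\tilde h)$ depends only on $x'$, and $\tilde h=\hat h(x^0)$.

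**Lemma 5.2.** *The functions $r$ and $\delta$ extend holomorphically to $|x|<c/\tau$, where*
$$|r-x_1|\le C\tau|x|^2,\quad|\nabla r-e_1|\le C\tau|x|,\quad\|\nabla^2r\|\le C\tau,\quad\|\nabla^k\delta\|\le C\tau^{k+1}d\quad(k=0,1,2).$$

*Proof.* By (2), $S=x_1+O(\tau|x|^2)$. Since $\nabla I=\hat h$, the function $\sigma=\partial_1^2I=(J^{-1})_{11}$ is $1+O(\tau|x|)$. We have $\partial_1I(x^0)=\tilde h_1=0$ and $r^2=2(I(x)-I(x^0))$. Taylor's formula therefore gives
$$\hat h_1=S\int_0^1\sigma(x^u)\,du,\qquad r=S\Big(2\int_0^1(1-u)\sigma(x^u)\,du\Big)^{1/2}.$$
This extends $r$ and proves the first bound.

Let $m(x)=\operatorname{tr}\log J_{\lambda\lambda}(\hat h(x))$, so that $|m|\le d$. Since $\det J=\det J_{\lambda\lambda}/\sigma$,
$$\log\frac qr=\log\int_0^1\sigma(x^u)du-\frac12\log\Big(2\sigma(x)\int_0^1(1-u)\sigma(x^u)du\Big)+\frac{m(x)-m(x^0)}2 .$$
Treat $x$ and $S$ on the right as independent variables of modulus less than $c/\tau$. The expression is holomorphic, is bounded by $Cd$, and vanishes at $S=0$. By the Schwarz lemma, its quotient by $S$ is holomorphic and bounded by $C\tau d$. The same then holds for $\delta$. Cauchy's estimates give the derivative bounds on a smaller ball. $\square$

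*Proof (of Theorem 4.1).* Put $\eta=\tau^3d^2$. Let $a$ be a small absolute multiple of $1/\tau$, and let $\mathcal U=\{|x'|\le a,\ |S|\le a\}$. This set lies between the balls of radii $a/2$ and $3a$. By Lemma 5.2, on $\mathcal U$ both $\partial_1r$ and $\partial_1r^*$ lie in $[\frac12,2]$, and $|\delta|\le a/4$. So for fixed $x'$, $r^*$ maps the segment $|S|\le a$ increasingly onto an interval containing $[-a/4,a/4]$.

Differentiating $r^2=2(I(x)-I(x^0))$ gives $\hat h_1=r\,\partial_1r$. As functions of $x_1$, therefore,
$$\hat f\ \propto\ e^{-r^2/2}\,\frac{\hat h_1}q=e^{-r^2/2-r\delta}\,\partial_1r=e^{-(r^*)^2/2+\delta^2/2}\,\partial_1r .$$
By Theorem 3.3(a),
$$f\ \propto\ e^{-(r^*)^2/2}\,\partial_1r^*\;e^{H+O(\tau^4)},\qquad H=E+\frac{\delta^2}2-\log\Big(1+\frac{\partial_1\delta}{\partial_1r}\Big).$$
The three terms of $H$ have derivatives $O(\tau^3d^2)$, $O(\tau d\cdot\tau^2d)$ and $O(\tau^3d)$. Subtract the value of $H$ at $r^*=0$ and normalize. We find that, given $X'=x'$ and $X\in\mathcal U$, the density of $r^*$ on its range is
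$$\gamma(u)\exp\big(O(\eta(1+|u|))\big).\tag{9}$$
By (4), $\mathbb P(X\notin\mathcal U)\le C\tau^3$. This proves the unconditional bound, using smoothness only through (6).

For the conditional statements, apply the density bound noted after (6) at $h=\tilde h\pm\frac a2e_1$. For all $x_1$ this gives
$$f(x)\le C^d\min_\pm e^{\varphi(h)-h\cdot x}\le C^d\exp\big(-I(x^0)+a^2/4-a|S|/2\big).$$
For $|S|\le1$, Theorem 3.3(a) gives $f\ge C^{-d}e^{-I(x^0)}$. Hence
$$\mathbb P(X\notin\mathcal U\mid X'=x')\le C^de^{-a^2/4}\le e^{-a^2/8}.$$
For $0\le u\le a/8$, both this probability and $\mathbb P(|N|>a/4)$ are at most $C\tau^3\,\mathbb P(N>u)$. Integrating (9) yields both conditional claims. $\square$

#### 5.2.2 Proof of Theorem 4.2

We add Gaussian noise to $X$. Bounding the high frequencies in absolute value would cost a logarithm in the threshold. We avoid this by using positive definiteness, in the manner of Wiener's lemma.

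**Lemma 5.3.** *Let $K$ be a characteristic function on $\mathbb R^d$, and let $M=\int_{|\xi|\le2a}|K|$. If $ta^2\ge Cd$, then*
$$\Big|\int_{|\xi|>2a}K(\xi)e^{-t|\xi|^2/2}d\xi\Big|\le5Me^{-ta^2/4}.$$

*Proof.* The formula $\|g\|_K^2=\iint g(\zeta)\overline{g(\zeta')}K(\zeta-\zeta')\,d\zeta\,d\zeta'$ defines a seminorm. If the support of $g$ has diameter at most $2a$, Young's inequality gives $\|g\|_K^2\le M\|g\|_2^2$. A ball of radius $ka$ splits into at most $(3k)^d$ such sets. So $\|g\|_K^2\le(3k)^dM\|g\|_2^2$ for $g$ supported in that ball.

Take $g=(2t/\pi)^{d/4}e^{-t|\zeta|^2}$, so that $\|g\|_2=1$ and $g*g=e^{-t|\xi|^2/2}$. Let $g_k$ be its restriction to $(k-1)a\le|\zeta|<ka$. Then $\|g_k\|_2^2\le2^{d/2}e^{-t(k-1)^2a^2}$. Put $\epsilon=e^{-ta^2/4}$. Summing over $k\ge2$ gives
$$\|g-g_1\|_K\le\sqrt M\epsilon,\qquad\|g-g_1\|_2\le\epsilon .$$

As $\|g_1\|_K\le\sqrt M$, the numbers $\|g\|_K^2=\int K\,(g*g)$ and $\|g_1\|_K^2=\int_{|\xi|\le2a}K\,(g_1*g_1)$ differ by at most $3M\epsilon$. Replacing $g_1*g_1$ by $g*g$ in the last integral changes it by at most $2M\epsilon$. $\square$

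*Proof (of Theorem 4.2).* We may assume that $\tau^3d^2$ is small. Let $\rho^2=C(d+L)$ with $C$ large, and put
$$a=R/4,\qquad t=\rho^2/a^2\le1/4,\qquad s=\sqrt{1-t}.$$
Let $Y=sX+\sqrt t\,Z$ with $Z\sim\gamma$ independent of $X$. Then $Y$ is isotropic and has analytic standardized cumulant $\tau$. Its cumulant generating function is
$$\varphi_s(z)=\varphi(sz)+\tfrac12(1-s^2)\,z\cdot z .$$
Let $r_s^*$ be the modified root in the family generated by $Y$.

Under a parameter $|h|\le R/2$, the characteristic function of any translate of $Y$ is $K(\xi)e^{-t|\xi|^2/2}$, with $K$ a characteristic function. By (2), $|K(\xi)|\le e^{-|\xi|^2/4}$ for $|\xi|\le2a$. Use this bound for $|\xi|\le2a$ and Lemma 5.3 for $|\xi|>2a$. Since $\|J-\mathrm{Id}\|\le1/10$, we obtain (6) for $Y$ with the present $\rho$. The unconditional part of Theorem 4.1 therefore applies, and $r_s^*(Y)$ is within $C\tau^3d^2$ of $N(0,1)$ in total variation.

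It remains to compare $r_s^*(Y)$ with $r^*(X)$. For complex $|s|<2$, the function $\varphi_s$ satisfies the conclusion of Lemma 5.1 with $8\tau$ in place of $\tau$. The proof of Lemma 5.2 uses only that conclusion, and its constructions are holomorphic in $s$. Hence $r_s^*(y)-y_1$ is holomorphic in $s$ and bounded by $C\tau(d+|y|^2)$. For our value of $s$, Cauchy's estimate gives
$$|r_s^*(y)-r^*(y)|\le Ct\tau(d+|y|^2)\qquad(|y|<c/\tau).$$

By (4), with probability at least $1-C\tau$ we have $|X|,|Z|\le C\rho$ and $|X_1|,|\nabla r^*(X)\cdot Z|\le C\sqrt L$. On this event Lemma 5.2 gives $\nabla r^*(X)=e_1+O(\tau\rho)$ and $\|\nabla^2r^*\|\le C\tau$. Thus
$$|r^*(Y)-r^*(X)|\le\big|\nabla r^*(X)\cdot((s-1)X+\sqrt tZ)\big|+C\tau t\rho^2\le C(\sqrt{tL}+\tau t\rho^2).$$
Combining the last two displays,
$$|r_s^*(Y)-r^*(X)|\le C(\tau\rho\sqrt L+\tau^3\rho^4)\le C(\tau\sqrt d\,L+\tau^3d^2).$$
The theorem follows because the normal density is bounded. $\square$

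#### 5.2.3 Proof of Proposition 4.3

The sufficient statistic is $(W,V)$, with $W\sim\mathrm{Gamma}(n)$ and $|V|^2=W\chi^2_{d-1}$. Direct maximization gives
$$I=W-n-n\log(W/n)+\frac{|V|^2}{2W},\qquad\det J(\hat\theta)=\frac1{\det\nabla^2I}=\frac{W^{d+1}}n .$$
Put $w=W/n$ and $v=|V|^2/(2n^2)$. For fixed $V$, the estimate $\hat\psi=\partial_WI$ vanishes at the positive root $w_0$ of $w_0^2-w_0=v$. With $y=\log(w/w_0)$ we get $r=\sqrt n\,yG$, where $G>0$ and
$$G^2=\frac2{y^2}\big[w_0(e^y-1-y)+(w_0-1)(e^{-y}-1+y)\big]=2w_0-1+\frac y3+O(y^2).$$

The ratio $q/r$ is $e^{(d+1)y/2}$ times $\hat\psi/\big(r\sqrt{\partial_W^2I(nw_0,V)}\big)$. The latter is a smooth function of $(y,w_0)$, free of $n$ and $d$, which equals $1$ at $y=0$. With $\nu=d/(2n)$, it follows that
$$r^*=\sqrt n\,(yG+\nu/G)+O_P(n^{-1/2}).$$

Now $w=1+N_n/\sqrt n$ with $N_n\Rightarrow N(0,1)$, and $v/w=\nu+o_P(n^{-1/2})$. Both $yG$ and $yG+\nu/G$ are smooth in $(w,v/w,\nu)$ near $(1,0,0)$, where their $w$-derivative is $1$. So the fluctuations contribute $N_n+o_P(1)$ to each of $r$ and $r^*$.

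At $w=1$ and $v=\nu$ we have $y=-\nu+\frac32\nu^2+O(\nu^3)$ and $G=1+\frac56\nu+O(\nu^2)$. Hence
$$yG=-\nu+\tfrac23\nu^2+O(\nu^3),\qquad yG+\nu/G=-\tfrac16\nu^2+O(\nu^3).$$
Multiplying by $\sqrt n$ proves both claims. $\square$

#### 5.2.4 Proof of Theorem 4.5

Constants may now depend on $K$. Put $\epsilon^2=\max(d,\sqrt n)/n$, so that $n^{-1/2}\le\epsilon^2$ and $\sqrt n\,\epsilon^4\to0$. With $b(t)=\log(1+e^t)$, define
$$\bar A(h)=\frac1n\sum_ib(x_i\cdot(\theta^\star+h)),\qquad U=\frac1n\sum_i\big(y_i-b'(x_i\cdot\theta^\star)\big)x_i,\qquad\|u\|_*=\Big(\frac1n\sum_i|x_i\cdot u|^{12}\Big)^{1/12}.$$
In this proof $J=\nabla^2\bar A$, $\kappa_k=D^k\bar A(0)$, $\hat h=\hat\theta-\theta^\star$ and $\tilde h=\tilde\theta-\theta^\star$. A form with one or two unfilled slots is read as a vector or a matrix. The good directions are those where $\|u\|_*$ is comparable to $|u|$.

**Step 1: the design.** With probability tending to one, $\max_i|x_i|^2\le Cn\epsilon^2$ and
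$$\Big(\frac1n\sum_i|x_i\cdot v|^{8/3}\Big)^{3/8}\le C|v|\quad\text{for all }v.\tag{10}$$
To see (10), fix a unit vector $v$ and dominate the $|x_i\cdot v|$ by $C(1+|N_i|)$ with independent standard normals $N_i$. Gaussian concentration bounds their $\ell_{8/3}$ norm by $C(n^{3/8}+t)$ with probability at least $1-e^{-t^2}$. Take $t=n^{3/8}\gg\sqrt d$ and a union bound over a $1/2$-net.

The derivatives of $b$ are bounded. So (10) and Hölder's inequality give, for all $h$ and $k=3,4,5$,
$$|D^k\bar A(h)[u_1,\dots,u_{k-2},v,w]|\le C|v||w|\prod_j\|u_j\|_*.\tag{11}$$
They also give $\|J(h)-J(0)\|\le C\big(\frac1n\sum_i\min(1,|x_i\cdot h|)^4\big)^{1/4}\le C|h|^{1/2}$.

Restricting to the event $|x_i\cdot\theta^\star|\le C$ shows that $\mathbb EJ(0)\succeq c\,\mathrm{Id}$, and sub-Gaussian covariance concentration gives $\|J(0)-\mathbb EJ(0)\|\to0$ in probability. Thus $c\,\mathrm{Id}\preceq J(h)\preceq C\,\mathrm{Id}$ for $|h|\le c$. This persists when any one observation is deleted.

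**Step 2: the estimators lie in good directions.** Since $|U|=O_P(\epsilon)$, strong convexity shows that both estimators exist with probability tending to one and have norm $O_P(\epsilon)$. We use a leave-one-out argument, as in [18].

Let $\hat h^{(i)}$ be the estimator without observation $i$. Strong convexity gives $|\hat h-\hat h^{(i)}|\le C|x_i|/n$, so $|x_i\cdot\hat h|\le|x_i\cdot\hat h^{(i)}|+C\epsilon^2$. The direction of $\hat h^{(i)}$, taken to be $e_1$ when undefined, is independent of $x_i$. Its inner product with $x_i$ therefore has bounded twelfth moment. Hence $\|\hat h\|_*=O_P(\epsilon)$, and likewise $\|\tilde h\|_*=O_P(\epsilon)$.

By the Sherman–Morrison formula, deleting observation $i$ from $J(0)$ can only increase $|x_i\cdot J(0)^{-1}e_1|$. The same reasoning gives $\|J(0)^{-1}e_1\|_*=O_P(1)$.

Now make the triangular change of coordinates that turns $J(0)$ into $\mathrm{Id}$. It is bounded with bounded inverse, so all previous bounds persist. The new $e_1$ is a bounded multiple of the old $J(0)^{-1}e_1$. After discarding designs of arbitrarily small probability, we may assume $\|e_1\|_*\le C$, and hence $\|\kappa_3[e_1]\|\le C$.

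From here on we condition on the design. Then $U$ has mean zero and covariance $\mathrm{Id}/n$. Hoeffding's inequality for each $x_i\cdot U$ gives $\mathbb E\|U\|_*^{12}\le C\epsilon^{12}$. Also $|U|\le\|U\|_*$.

**Step 3: expansion of $\hat h_1$.** By (11), the likelihood equation reads
$$\hat h=U-\tfrac12\kappa_3[\hat h,\hat h]-\tfrac16\kappa_4[\hat h,\hat h,\hat h]+O_P(\epsilon^4)$$
in Euclidean norm. This gives first $\hat h=U+O_P(\epsilon^2)$, and then $\hat h=U-\frac12\kappa_3[U,U]+O_P(\epsilon^3)$. Substituting into the first coordinate,
$$\hat h_1=U_1-\tfrac12B(U)+Q(U)+O_P(\epsilon^4),$$
where
$$B(u)=\kappa_3[e_1,u,u],\qquad Q(u)=\tfrac12\kappa_3[e_1,u,\kappa_3[u,u]]-\tfrac16\kappa_4[e_1,u,u,u].$$

Changing $y_i$ moves $U$ by $\pm\zeta_i$, where $\zeta_i=x_i/n$. We have $|\zeta_i|\le C\epsilon/\sqrt n$, $\|\zeta_i\|_*\le C\epsilon^2$ and $\sum\zeta_i\zeta_i^\top\preceq C\,\mathrm{Id}/n$. By (11),
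$$|\nabla B(U)|\le C\|U\|_*,\qquad|\nabla Q(U)|\le C\|U\|_*^2,\qquad|Q(\zeta_i)|\le C\epsilon^4/n .$$
The increments of $B$ and $Q$ differ from their linear parts by at most $C\epsilon^2/n$ and $C(\|U\|_*+\epsilon)\epsilon^3/\sqrt n$ respectively. The Efron–Stein inequality therefore gives
$$\operatorname{Var}B(U)\le C\epsilon^2/n,\qquad\operatorname{Var}Q(U)\le C(\epsilon^4/n+\epsilon^8).$$
Both variances are $o(1/n)$. Also $\mathbb EB(U)=\operatorname{tr}\kappa_3[e_1]/n$. Since $Q$ is a homogeneous cubic, independence gives $|\mathbb EQ(U)|\le\sum_i|Q(\zeta_i)|\le C\epsilon^4$. Thus
$$\sqrt n\,\hat h_1=\sqrt n\,U_1-\frac{\operatorname{tr}\kappa_3[e_1]}{2\sqrt n}+o_P(1),\qquad\hat h_1=O_P(\epsilon^2).\tag{12}$$
By Lyapunov's theorem, $\sqrt n\,U_1\Rightarrow N(0,1)$. In particular $\mathbb P(r=0)\to0$.

**Step 4: the root $r$.** Let $\Delta=\hat h-\tilde h$, $h_s=\tilde h+s\Delta$ and $\bar J=\int_0^1J(h_s)\,ds$. The likelihood equations make $\bar J\Delta$ a multiple of $e_1$. So $\Delta=\hat h_1(e_1+v)$ with $v\perp e_1$ and $\Pi\bar J(e_1+v)=0$, where $\Pi$ is the projection onto $e_1^\perp$.

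As in Step 3, $\tilde h=\Pi U+O_P(\epsilon^2)$. Uniformly in $s\in[0,1]$ we then have
$$h_s=U+O_P(\epsilon^2),\qquad J(h_s)=\mathrm{Id}+\kappa_3[h_s]+O_P(\epsilon^2),\qquad\|\kappa_3[h_s]\|=O_P(\epsilon).$$
It follows that $v=-\Pi\kappa_3[e_1,U]+O_P(\epsilon^2)$. Since $U$ has covariance $\mathrm{Id}/n$ and $n^{-1/2}\le\epsilon^2$, every vector $w$ determined by the design satisfies
$$\sup_s|w\cdot h_s|+|w\cdot v|=O_P(|w|\epsilon^2).\tag{13}$$

Taking $w=\kappa_3[e_1,e_1]$ shows that $(e_1+v)^\top J(h_s)(e_1+v)=1+O_P(\epsilon^2)$. As $r^2=2n\int_0^1s\,\Delta^\top J(h_s)\Delta\,ds$, we obtain
$$r=\sqrt n\,\hat h_1(1+O_P(\epsilon^2))=\sqrt n\,\hat h_1+o_P(1).\tag{14}$$

**Step 5: the correction.** Let $m=\log\det J_{\lambda\lambda}$, so that
$$q=\sqrt n\,\hat h_1\,\big(J(\hat h)^{-1}\big)_{11}^{-1/2}\,e^{(m(\hat h)-m(\tilde h))/2}.$$
We have $|b'''|\le b''$ and $\max_i|x_i\cdot\Delta|\le C\epsilon|r|$. So the matrices $J(h_s)$ and $\bar J$ are within factors $e^{\pm C\epsilon|r|}$ of one another. Together with $\Delta^\top\bar J\Delta=\hat h_1^2/(\bar J^{-1})_{11}$, this gives
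$$r^*-r=O_P(\epsilon)+\frac{\hat h_1}{2r}\int_0^1\nabla m(h_s)\cdot(e_1+v)\,ds .\tag{15}$$

For $k=1,2,3$ and $|h|\le c$, we claim that
$$|D^km(h)[u_1,\dots,u_{k-1},w]|\le Cn\epsilon^2|w|\prod_j\|u_j\|_*.$$
Indeed, each term of $D^km$ is the trace of a product of copies of $J_{\lambda\lambda}^{-1}$ and derivatives of $J_{\lambda\lambda}$. Bound the factor containing $w$ in trace norm, using $|x_i|^2\le Cn\epsilon^2$ and Hölder's inequality. Bound the others in operator norm, using (11).

Taylor expansion now gives
$$\nabla m(h_s)\cdot(e_1+v)=\partial_1m(0)+D^2m(0)[e_1,h_s]+\nabla m(0)\cdot v+O_P(n\epsilon^4).$$
The vectors $D^2m(0)[e_1]$ and $\nabla m(0)$ are determined by the design and have norm at most $Cn\epsilon^2$. By (13), the two middle terms are $O_P(n\epsilon^4)$. Finally, $\partial_1m(0)=\operatorname{tr}\kappa_3[e_1]+O(1)=O(n\epsilon^2)$.

So (14) and (15) give
$$r^*-r=\frac{\operatorname{tr}\kappa_3[e_1]}{2\sqrt n}+o_P(1).$$
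This cancels the shift in (12), and $r^*=\sqrt n\,U_1+o_P(1)\Rightarrow N(0,1)$. $\square$
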